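\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathrm{E}}
\newcommand{\toD}{\overset{D}{\rightarrow}}
\newcommand{\toP}{\overset{p}{\rightarrow}}

\title{A Short Proof of Asymptotic Normality in\\
Generalized Varying Coefficient Mediation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by the generalized varying coefficient mediation model of Liu, Liao
and Li, we give a short, self-contained proof that the spline estimator of the
indirect effect is asymptotically normal. One truncation inequality and one
contraction linearize the outcome fit. The error in the indirect effect is then,
to first order, a single average of independent vectors. For normal, binomial,
Poisson, gamma and negative binomial responses, no assumption is added to the
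original statement. For an arbitrary exponential family, we identify the
regularity condition that the original proof uses implicitly, and show that it
is necessary and sufficient for the likelihood result quoted there. An inverse
Gaussian example shows that the theorem can fail without it.
\end{abstract}

\section{Introduction}

Mediation analysis separates the direct effect of an exposure from the effect
that passes through mediators. In regression models the indirect effect is a
product of coefficients from two equations \citep{baron1986}, and its
large-sample variance goes back to \citet{sobel1982}. \citet{liao2022} allowed
these coefficients to vary with a covariate. \citet{liu2022}, hereafter LLL,
extended that model to responses from an exponential family. Their main result,
Theorem~3, gives the normal limit of the estimated indirect effect.

The proof in LLL quotes the asymptotic normality of the maximum likelihood
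estimator in a generalized linear model. It then derives a matrix normal limit
for the mediator fit, reduces it by the Cram\'er--Wold device, asserts that the
two fits are independent, and applies the delta method. The quoted step carries
the analytic difficulty, because mediators are unbounded covariates.

Several routes to that step are known. \citet{fahrmeir1985} use continuity of the
information matrix over shrinking neighborhoods, which must then be verified for
the design at hand. \citet{hjort1993} combine a quadratic expansion with a lemma
on uniform convergence of convex functions and a lemma on nearness of minimizers.
Fixed point arguments appear in \citet{haberman1977} and \citet{yuan1998}. The
closest work to ours is \citet{kuchibhotla2018}, who applies Banach's theorem on
a ball of data-dependent radius and bounds the largest ratio of curvatures in the
sample. Any of these routes can be joined to the mediator equation by stacking
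estimating equations \citep{newey1994}.

Our proof keeps the contraction from this literature and simplifies what
surrounds it in two ways. First, we truncate the change in curvature of a single
observation. One expectation then controls the Hessian on a whole ball, so we
need no uniform law of large numbers, convexity lemma, bound on sample maxima or
separate proof of consistency. Second, we multiply the mediator errors by the
true outcome coefficient before taking any limit. The ordinary central limit
theorem then gives the result, with no matrix normal limit, delta method or claim
of independence. The truncation is the one familiar from the weak law of large
numbers \citep{feller1971}, and the orthogonality of residuals from successive
conditional models is also classical.

Section~2 sets out the model and the results. Section~3 gives an example in which
the limit fails, and Section~4 concludes. The whole proof of the main theorem is
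in Sections~\ref{sec:lemmas} and~\ref{sec:main}. Section~\ref{sec:sharp}, which
that proof does not use, shows that our hypotheses give up nothing that the
original argument could deliver.

\section{Modeling Procedures}

Let $(u_i,x_i,m_i,y_i)$, $i=1,\dots,n$, be independent and identically
distributed, with effect modifier $u_i\in\mathcal U$, exposures
$x_i\in\mathbb R^q$ and mediators $m_i\in\mathbb R^p$. Given $(u_i,x_i,m_i)$, the
response has density $c(y,\phi)\exp[\{y\theta_i-b(\theta_i)\}/\phi]$, where
\[
\theta_i=\alpha_0(u_i)^Tm_i+\alpha_1(u_i)^Tx_i,
\qquad
m_i=\Gamma(u_i)^Tx_i+\epsilon_i .
\]
The direct effect is $\alpha_1(u)$ and the indirect effect is
$\beta(u)=\Gamma(u)\alpha_0(u)$.

As usual, $\theta_i$ lies in the interior $\Theta$ of the natural parameter
space, on which $b$ is smooth and $b''>0$. Outside the natural parameter space we
set $b=\infty$, so that $b$ is convex and lower semicontinuous on $\mathbb R$.
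The residual $e_i=y_i-b'(\theta_i)$ satisfies
\begin{equation}\label{eq:resid}
\E(e_i\mid u_i,x_i,m_i)=0,\qquad \E(e_i^2\mid u_i,x_i,m_i)=\phi\, b''(\theta_i).
\end{equation}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

\subsection{Estimation Procedures}

As in LLL, the B-spline bases $\mathbf b_0(u)$, $\mathbf b_1(u)$ and
$\mathbf B(u)$ are fixed, and the entries of $\alpha_0$, $\alpha_1$ and $\Gamma$
lie in their respective spans. Define the bounded matrix functions
\[
G_0(u)=\bigl(I_p\otimes \mathbf b_0(u)^T,\ 0\bigr),\quad
G_1(u)=\bigl(0,\ I_q\otimes \mathbf b_1(u)^T\bigr),\quad
G_m(u)=I_q\otimes \mathbf B(u)^T .
\]
Then $\alpha_0(u)=G_0(u)a$, $\alpha_1(u)=G_1(u)a$ and $\Gamma(u)=G_m(u)C$ for a
vector $a\in\mathbb R^d$ and a matrix $C$. With
$z_i=G_0(u_i)^Tm_i+G_1(u_i)^Tx_i$ and $w_i=G_m(u_i)^Tx_i$, the model becomes
\[
\theta_i=z_i^Ta,\qquad m_i=C^Tw_i+\epsilon_i .
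\]
Let $\hat a$ maximize the concave function
$L(t)=\sum_i\{y_iz_i^Tt-b(z_i^Tt)\}$, and let $\hat C$ be the least squares
estimator of $C$. The estimators of LLL are
\[
\hat\alpha_0(u)=G_0(u)\hat a,\quad
\hat\alpha_1(u)=G_1(u)\hat a,\quad
\hat\Gamma(u)=G_m(u)\hat C,\quad
\hat\beta(u)=\hat\Gamma(u)\hat\alpha_0(u).
\]
They may be defined arbitrarily on the event that a fit does not exist, whose
probability will be seen to tend to zero.

\subsection{Asymptotic Theory}

Put $\Sigma=\E\{b''(\theta_i)z_iz_i^T\}$ and $\Omega=\E(w_iw_i^T)$. For
$\delta>0$, let
\[
\omega_i(\delta)=|z_i|^2\sup_{|s|\le\delta|z_i|}|b''(\theta_i+s)-b''(\theta_i)|,
\]
with $\omega_i(\delta)=\infty$ if some such $\theta_i+s$ lies outside $\Theta$.
This bounds the change in the $i$th term of the Hessian of $L$ within distance
$\delta$ of $a$. By continuity, $\omega_i(\delta)\downarrow0$ almost surely as
$\delta\downarrow0$. We use the following conditions.

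\begin{itemize}
\item[\textbf{A1.}] $\E(|x_i|^2+|m_i|^2)<\infty$,
$\E(\epsilon_i\mid u_i,x_i)=0$ and
$\E(\epsilon_i\epsilon_i^T\mid u_i,x_i)=\Sigma_\epsilon$.
\item[\textbf{A2.}] $\Sigma$ and $\Omega$ are finite and nonsingular.
\item[\textbf{R.}] $\E\min\{\omega_i(\delta),\delta^{-2}\}\to0$ as
$\delta\downarrow0$.
\end{itemize}

Conditions A1 and A2 are contained in the statement of LLL. The moments in A1 are
finite by their Condition C3, and the two identities follow from the independence
of $\epsilon_i$ and $(u_i,x_i)$. (LLL also list $m_i$ among the variables
independent of $\epsilon_i$. This cannot be meant literally, since $\epsilon_i$
is a function of $(u_i,x_i,m_i)$.) Condition A2 says that the matrices and
inverses in their variance formula exist. We make no other use of their
Conditions C1--C6.

Condition R makes explicit the regularity behind their appeal to generalized
linear model theory. For the usual families, including those in all the numerical
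work of LLL, it holds automatically.

\begin{lemma}\label{lem:R}
Under A1 and A2, Condition R holds for normal, binomial, Poisson, gamma and
negative binomial responses. It holds for any family if
$\E\,\omega_i(\delta_0)<\infty$ for some $\delta_0>0$.
\end{lemma}

The next lemma linearizes the outcome fit. Let $S_n=n^{-1/2}\sum_iz_ie_i$, which
has mean zero and covariance $\phi\Sigma$ by \eqref{eq:resid}.

\begin{lemma}\label{lem:lin}
Under A2 and R, the maximizer $\hat a$ exists and is unique with probability
tending to one, and $\sqrt n(\hat a-a)=\Sigma^{-1}S_n+o_p(1)$.
\end{lemma}

\begin{theorem}[Asymptotic Distribution]\label{thm:main}
Assume A1 and A2. Suppose that the response belongs to one of the five families
in Lemma~\ref{lem:R}, or more generally that R holds. Then, for each
$u\in\mathcal U$,
\[
\sqrt n\{\hat\beta(u)-\beta(u)\}\toD N\{0,V(u)\},
\]
where
\[
V(u)=\{\alpha_0(u)^T\Sigma_\epsilon\alpha_0(u)\}\,G_m(u)\Omega^{-1}G_m(u)^T
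+\phi\,\Gamma(u)G_0(u)\Sigma^{-1}G_0(u)^T\Gamma(u)^T .
\]
In particular, $\{V(u)/n\}^{-1/2}\{\hat\beta(u)-\beta(u)\}\toD N(0,I)$ whenever
$V(u)$ is invertible.
\end{theorem}

In the notation of LLL, $\Omega$ is $\Sigma_{x^mx^m}$ and the upper left block of
$\Sigma^{-1}$ is $\Sigma_{m^*m^*\mid x^*}^{-1}$. Thus $V(u)/n$ is exactly the
variance in their Theorem~3. Lemma~\ref{lem:lin} and the central limit theorem
also give
\begin{equation}\label{eq:glm}
\sqrt n(\hat a-a)\toD N(0,\phi\Sigma^{-1}),
\end{equation}
and multiplying by $G_1(u)$ yields their Theorem~1 on the direct effect.

Statement \eqref{eq:glm} is the result that LLL quote at the start of their
proofs. Part (b) below shows that any conditions justifying that quotation imply
R. Part (a) contains the $L_2$ rate in their Theorem~2.

\begin{theorem}[Convergence Rate and Necessity of R]\label{thm:sharp}
Assume only A1 and A2.
\begin{itemize}
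\item[(a)] A maximizer $\hat a$ exists with probability tending to one. For any
choice of it, $|\hat a-a|$ and $\sup_{u}|\hat\beta(u)-\beta(u)|$ are
$O_p(n^{-1/2})$.
\item[(b)] The limit \eqref{eq:glm} holds if and only if R holds.
\end{itemize}
\end{theorem}

\section{An Inverse Gaussian Example}

For an arbitrary exponential family, R cannot simply be deleted from
Theorem~\ref{thm:main}. Take $p=q=1$ and cubic splines on $[0,1]$ without
interior knots. Let $u_i$, $x_i$ and $\epsilon_i$ be independent, with $u_i$
uniform, $P(x_i\le s)=s^{7/4}$ for $0\le s\le1$, and $\epsilon_i=\pm1$ with equal
probabilities. Set $\Gamma=1$, $\alpha_0=0$ and $\alpha_1=-1$, so that
$m_i=x_i+\epsilon_i$, $\theta_i=-x_i$ and $\beta=0$. Let the response be inverse
Gaussian with $\phi=1$. Then $b(\theta)=-\sqrt{-2\theta}$ for $\theta\le0$, and
$b(\theta)=\infty$ for $\theta>0$.

The covariates are bounded and $b''(\theta_i)=(2x_i)^{-3/2}$ is integrable.
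Conditions A1 and A2 hold, as do C1--C6 of LLL, and $V(u)>0$ for all $u$.
However, $L(\hat a)>-\infty$ forces
\begin{equation}\label{eq:constraint}
\hat\alpha_0(u_i)(x_i+\epsilon_i)+\hat\alpha_1(u_i)x_i\le0
\quad\text{for all } i,
\end{equation}
and $\sup_u|\hat\alpha_1(u)|=O_p(1)$ by Theorem~\ref{thm:sharp}(a).

Fix four disjoint closed subintervals of $[0,1]$ of positive length. Among the
observations with $u_i$ in a given interval and a given sign of $\epsilon_i$, the
smallest $x_i$ is $O_p(n^{-4/7})$. By \eqref{eq:constraint}, there is a
nonnegative $\kappa_n=O_p(n^{-4/7})$ such that, with probability tending to one,
each interval contains a point where $\hat\alpha_0\le\kappa_n$ and a point where
$\hat\alpha_0\ge-\kappa_n$. By continuity, it contains a point where
$|\hat\alpha_0|\le\kappa_n$. Lagrange interpolation at these four separated
points gives $\sup_u|\hat\alpha_0(u)|=O_p(n^{-4/7})$. Since $4/7>1/2$ and
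$\hat\Gamma(u)\toP1$, we obtain $\sqrt n\{\hat\beta(u)-\beta(u)\}\toP0$. The
limit is therefore not $N\{0,V(u)\}$.

\section{Conclusion}

The normal limit of the estimated indirect effect follows from a truncation, a
contraction and the ordinary central limit theorem. For the standard response
families, the argument needs only second moments and the existence of the stated
variance. For other families, it applies exactly when the outcome fit has its
usual normal limit. Like the original theorem, these results concern fixed spline
spaces that contain the true coefficient functions.

\section{Technical Proofs of the Main Results}

\subsection{Proofs of Lemmas \ref{lem:R} and \ref{lem:lin}}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:R}]
By dominated convergence, it suffices to bound
$\min\{\omega_i(\delta),\delta^{-2}\}$, for all small $\delta$, by one integrable
variable. For the last assertion, $\omega_i(\delta_0)$ is such a bound.

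The normal, binomial and Poisson families have $\Theta=\mathbb R$ and
$|b'''|\le b''$, the inequality used for logistic regression by \citet{bach2010}.
Hence $b''(\theta+s)\le3b''(\theta)$ for $|s|\le1$. If $\delta|z_i|\le1$, then
$\omega_i(\delta)\le3b''(\theta_i)|z_i|^2$. Otherwise $\delta^{-2}\le|z_i|^2$.
Both bounds are integrable by A1 and A2.

The gamma and negative binomial families have $\Theta=(-\infty,0)$, with
$b''(\theta)$ proportional to $\theta^{-2}$ and to $\sinh^{-2}(\theta/2)$,
respectively. Put $\tau(\theta)=\min(1,|\theta|/2)$. In both cases
$\tau^{-2}\le c(1+b'')$ for a constant $c$, and $|b'''|\le(1+2/|\theta|)b''$.
The latter gives $b''(\theta+s)\le\exp(3)\,b''(\theta)$ for $|s|\le\tau(\theta)$.
The same two cases, now split at $\delta|z_i|=\tau(\theta_i)$, give the
integrable bounds $\exp(3)\,b''(\theta_i)|z_i|^2$ and
$c\{1+b''(\theta_i)\}|z_i|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
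Fix $r>0$, and put $\delta=r/\sqrt n$ and
$\bar\omega=n^{-1}\sum_i\omega_i(\delta)$. Then
\[
\min(\bar\omega,r^{-2})\le\frac1n\sum_{i=1}^n\min\{\omega_i(\delta),\delta^{-2}\},
\]
because the right side equals $\bar\omega$ if no term is truncated, and is at
least $r^{-2}$ otherwise. Its mean tends to zero by R, so $\bar\omega\toP0$.

The point $a+h/\sqrt n$ is stationary for $L$ exactly when $h$ is a fixed point of
\[
F(h)=h+\Sigma^{-1}n^{-1/2}\sum_{i=1}^nz_i\{y_i-b'(\theta_i+z_i^Th/\sqrt n)\},
\qquad F(0)=\Sigma^{-1}S_n .
\]
When $\bar\omega<\infty$, this map is smooth on the ball $|h|\le r$, and there
\[
\|F'(h)\|\le\Delta_n:=\|\Sigma^{-1}\|
\Bigl(\bar\omega+\Bigl\|\frac1n\sum_{i=1}^nb''(\theta_i)z_iz_i^T-\Sigma\Bigr\|\Bigr).
\]
The law of large numbers gives $\Delta_n\toP0$.

On the event $\{\Delta_n\le1/2,\ |F(0)|\le r/2\}$, the map $F$ is a contraction
of the ball into itself, so it has a fixed point $\hat h$. At $a+\hat h/\sqrt n$
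the concave function $L$ is stationary, with nonsingular Hessian
$-n\Sigma\{I-F'(\hat h)\}$. This point is therefore the unique maximizer
$\hat a$, and
\[
|\sqrt n(\hat a-a)-\Sigma^{-1}S_n|=|F(\hat h)-F(0)|\le r\Delta_n .
\]
By Chebyshev's inequality, the event fails with probability at most
$4\phi\operatorname{tr}(\Sigma^{-1})/r^2+o(1)$. Since $r$ is arbitrary, the lemma
follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}

By Lemma~\ref{lem:R}, Condition R holds in every case. Fix $u$ and omit it from
the notation. Since $\Omega_n=n^{-1}\sum_iw_iw_i^T\toP\Omega$, with probability
tending to one we have
\begin{equation}\label{eq:ols}
\hat\Gamma-\Gamma=G_m\Omega_n^{-1}\,\frac1n\sum_{i=1}^nw_i\epsilon_i^T .
\end{equation}
This is $O_p(n^{-1/2})$, because the summands are centered and square integrable
by A1. Insert \eqref{eq:ols} and Lemma~\ref{lem:lin} into the identity
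\begin{equation}\label{eq:product}
\hat\beta-\beta=(\hat\Gamma-\Gamma)\alpha_0+\hat\Gamma G_0(\hat a-a)
\end{equation}
to obtain
\[
\sqrt n(\hat\beta-\beta)=\frac1{\sqrt n}\sum_{i=1}^n
\bigl\{G_m\Omega^{-1}w_i\,(\epsilon_i^T\alpha_0)+\Gamma G_0\Sigma^{-1}z_i\,e_i\bigr\}
+o_p(1).
\]
By A1 and \eqref{eq:resid}, the two terms in braces have mean zero, and their
covariance matrices are the two terms of $V$. They are uncorrelated, since the
first is a function of $(u_i,x_i,m_i)$ and the second has mean zero given these
variables. The central limit theorem completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

\emph{Part (a).} The function
$D_i(s)=b(\theta_i+s)-b(\theta_i)-sb'(\theta_i)$ is convex, takes values in
$[0,\infty]$ and vanishes at $0$. Let $J=\{i\le n:\omega_i(n^{-1/4})>1\}$. Let
$P_n(h)$ and $Q_n(h)$ be the sums of $D_i(z_i^Th/\sqrt n)$ over $i\in J$ and over
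$i\notin J$, respectively. Then $\hat h=\sqrt n(\hat a-a)$ maximizes
\[
\Lambda_n(h)=L(a+h/\sqrt n)-L(a)=h^TS_n-Q_n(h)-P_n(h).
\]
Since $\omega_1(n^{-1/4})\to0$ almost surely, taking means and using dominated
convergence gives
\begin{equation}\label{eq:split}
\frac1n\sum_{i\notin J}\omega_i(n^{-1/4})
+\frac1n\sum_{i\in J}b''(\theta_i)|z_i|^2\toP0 .
\end{equation}
Hence the Hessian of $Q_n$ converges in probability to $\Sigma$, uniformly on
$|h|\le n^{1/4}$. Also $Q_n(0)=0$ and $\nabla Q_n(0)=0$.

Let $\lambda$ be the smallest eigenvalue of $\Sigma$, and fix $r>0$. As
$P_n\ge0$, with probability tending to one we have
$\Lambda_n(h)\le r|S_n|-\lambda r^2/4$ on the sphere $|h|=r$. The function
$\Lambda_n$ is concave, upper semicontinuous and zero at the origin. So when also
$|S_n|<\lambda r/4$, its maximum is attained and every maximizer lies inside the
sphere. Since $S_n=O_p(1)$, a maximizer exists with probability tending to one
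and $\hat h=O_p(1)$. The rate for $\hat\beta$ follows from \eqref{eq:ols},
\eqref{eq:product} and the boundedness of the bases.

\medskip\noindent
\emph{Part (b).} Sufficiency follows from Lemma~\ref{lem:lin}. For necessity,
assume \eqref{eq:glm}. We first show that $P_n$ is negligible at $\hat h$.
Combine $\Lambda_n\{(1-t)\hat h\}\le\Lambda_n(\hat h)$ with
$P_n\{(1-t)\hat h\}\le(1-t)P_n(\hat h)$, divide by $t$, and let $t\downarrow0$.
This gives
\[
P_n(\hat h)\le\hat h^T\{S_n-\nabla Q_n(\hat h)\}
=\hat h^TS_n-\hat h^T\Sigma\hat h+o_p(1).
\]
With $Y_n=\hat h^T\Sigma\hat h$ and
$T_n=2P_n(\hat h)+|\Sigma^{1/2}(\hat h-\Sigma^{-1}S_n)|^2$, it follows that
\[
Y_n\le Y_n+T_n\le S_n^T\Sigma^{-1}S_n+o_p(1).
\]
Both outer terms converge in distribution to $\phi\chi_d^2$, and so does the
middle term. Thus $\E[\exp(-Y_n)\{1-\exp(-T_n)\}]\to0$. Since $Y_n=O_p(1)$, we
get $T_n\toP0$.

Next we pass from $\hat h$ to a fixed point $h\in\mathbb R^d$. Keep all the
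$(u_i,x_i,m_i)$ and draw $k$ conditionally independent sets of responses. These
share the same function $P_n$, and their scores are uncorrelated. By $T_n\toP0$
and the central limit theorem, the maximizers $\hat h^{(1)},\dots,\hat h^{(k)}$
converge jointly to independent $N(0,\phi\Sigma^{-1})$ vectors, and
$\max_jP_n(\hat h^{(j)})\toP0$. This maximum bounds $P_n$ on the convex hull of
the $\hat h^{(j)}$. The probability that $h$ is interior to the convex hull of
the $k$ limits tends to one as $k\to\infty$. Hence $P_n(h)\toP0$.

Finally we pass from $P_n$ to second derivatives. Put $\sigma_i=|z_i|/\sqrt n$
and $\eta_i=D_i(2\sigma_i)+D_i(-2\sigma_i)$, and let $v_1,\dots,v_d$ be the
coordinate vectors. Some coordinate of $z_i$ has modulus at least
$|z_i|/\sqrt d$, and $D_i$ is monotone on each half-line. Therefore
\[
\sum_{i\in J}\eta_i\le\sum_{j=1}^d
\bigl\{P_n(2\sqrt d\,v_j)+P_n(-2\sqrt d\,v_j)\bigr\}\toP0 .
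\]
Let $\xi_i=e_i/\phi$, and let $\E_i$ denote expectation given $(u_i,x_i,m_i)$, so
that $\E_i\exp(s\xi_i)=\exp\{D_i(s)/\phi\}$. If $\eta_i<\infty$ and
$|s|\le\sigma_i$, then $\theta_i+s\in\Theta$, and differentiating twice gives
$b''(\theta_i+s)\le\phi\,\E_i\{\xi_i^2\exp(s\xi_i)\}$. Now use
\[
t^2\exp(|t|)\le\{2\sinh(t/2)\}^2\{2\cosh(t/2)\}^2=\exp(2t)+\exp(-2t)-2
\]
with $t=\sigma_i\xi_i$. We obtain
\[
\frac{\omega_i(n^{-1/2})}{n}
\le\sigma_i^2\sup_{|s|\le\sigma_i}b''(\theta_i+s)
\le2\phi\{\exp(\eta_i/\phi)-1\}.
\]
Summing over $i\in J$, and using \eqref{eq:split} for $i\notin J$, shows that
$n^{-1}\sum_i\omega_i(n^{-1/2})\toP0$. By independence,
$[\E\exp\{-\omega_1(n^{-1/2})/n\}]^n\to1$. Since
$1-\exp(-t)\ge\min(t,1)/2$ for $t\in[0,\infty]$, this forces
$\E\min\{\omega_1(n^{-1/2}),n\}\to0$. For $\delta\le1$ and
$n=\lfloor\delta^{-2}\rfloor$ we have
$\min\{\omega_1(\delta),\delta^{-2}\}\le2\min\{\omega_1(n^{-1/2}),n\}$, and R
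follows. \qed

\begin{thebibliography}{99}

\bibitem[Bach(2010)]{bach2010}
Bach F (2010) Self-concordant analysis for logistic regression.
Electronic Journal of Statistics 4:384--414.

\bibitem[Baron and Kenny(1986)]{baron1986}
Baron RM, Kenny DA (1986) The moderator--mediator variable distinction in social
psychological research: conceptual, strategic, and statistical considerations.
Journal of Personality and Social Psychology 51:1173--1182.

\bibitem[Fahrmeir and Kaufmann(1985)]{fahrmeir1985}
Fahrmeir L, Kaufmann H (1985) Consistency and asymptotic normality of the maximum
likelihood estimator in generalized linear models.
Annals of Statistics 13:342--368.

\bibitem[Feller(1971)]{feller1971}
Feller W (1971) An Introduction to Probability Theory and Its Applications,
vol~II, 2nd edn. Wiley, New York.

\bibitem[Haberman(1977)]{haberman1977}
Haberman SJ (1977) Maximum likelihood estimates in exponential response models.
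Annals of Statistics 5:815--841.

\bibitem[Hjort and Pollard(1993)]{hjort1993}
Hjort NL, Pollard D (1993) Asymptotics for minimisers of convex processes.
Preprint, available as arXiv:1107.3806.

\bibitem[Kuchibhotla(2018)]{kuchibhotla2018}
Kuchibhotla AK (2018) Deterministic inequalities for smooth M-estimators.
arXiv:1809.05172.

\bibitem[Liao et~al.(2022)]{liao2022}
Liao Y, Liu J, Coffman DL, Li R (2022) Varying coefficient mediation model and
application to analysis of behavioral economics data.
Journal of Business and Economic Statistics 40:1759--1771.

\bibitem[Liu et~al.(2022)]{liu2022}
Liu J, Liao Y, Li R (2022) Generalized varying coefficient mediation models.
arXiv:2212.02043.

\bibitem[Newey and McFadden(1994)]{newey1994}
Newey WK, McFadden D (1994) Large sample estimation and hypothesis testing.
In: Handbook of Econometrics, vol~IV, chap~36. Elsevier, Amsterdam.

\bibitem[Sobel(1982)]{sobel1982}
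Sobel ME (1982) Asymptotic confidence intervals for indirect effects in
structural equation models. Sociological Methodology 13:290--312.

\bibitem[Yuan and Jennrich(1998)]{yuan1998}
Yuan KH, Jennrich RI (1998) Asymptotics of estimating equations under natural
conditions. Journal of Multivariate Analysis 65:245--260.

\end{thebibliography}

\end{document}
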